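# Comparative probabilities with randomly perturbed weights: redundancy, extreme points and elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A comparative probability order on $n$ atoms can have exponentially many irredundant judgements, and eliciting it can take exponentially many questions. We show that, with high probability, neither happens when the underlying probability is obtained by normalising independent random weights with uniformly bounded densities and exponential tails. Up to polylogarithmic factors, the complete order then has $n^{3/2}$ irredundant judgements, and its credal set has at most $(\log n)^{O(n)}$ extreme points. The same holds for a random part of the order that contains at least $n^5$ judgements on average. If the densities are also known and log-concave, then $(1+o(1))\,n^2\log_2 3$ adaptively chosen comparisons determine the whole order, and this is asymptotically optimal. Finally, for a fixed number $k$ of independent probabilities of this kind, the judgements on which they agree follow from polynomially many, and determine their convex hull to within a distance $3^{-n/k}$, up to polynomial factors.

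*Keywords:* Comparative probabilities, credal sets, redundancy, extreme points, elicitation, smoothed analysis

## 1. Introduction

An expert who cannot supply numerical probabilities may still be able to say which of two events she finds more probable. Such judgements go back to de Finetti [10], and the probability measures that respect them form a *credal set* [26]. Each judgement is easy to make, but on a space with $n$ atoms there are about $3^n/2$ of them. The usefulness of the model therefore depends on how many need to be asked, how many need to be kept, and how complicated the resulting credal set is.

Miranda and Destercke [20] described this credal set when only atoms are compared. Erreygers and Miranda [11] allowed arbitrary events. They bounded the number of judgements by $3^n-2^{n+1}+1$ and the number of extreme points by $n!\,2^n$, and they explained how redundant judgements can be removed. They left open the problem of bounding the number of independent constraints and using it to improve the bound on the extreme points.

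For complete orders, related problems were raised by Fine and Gill [12], by Maclagan [19] and by Fishburn, Pekeč and Reeds [13], who asked how many comparisons are needed to describe an order and to elicit it. The known answers concern extreme cases. At least $n-1$ comparisons are always needed [8], and some orders need about $1.618^n$ [7]. No bound that holds for every assessment can therefore be small.

We ask what happens for a typical expert, in the sense of smoothed analysis [2, 24]. Her probability is proportional to $n$ independent random weights, whose distributions are arbitrary apart from fixed bounds on their densities and tails. For instance, arbitrary weights in $[0,1]$ may be perturbed by a small, fixed amount of noise. We prove that the following statements hold with probability tending to one as $n$ grows.

1. If she answers all possible questions, or a random selection of expected size at least $n^5$, then the number of irredundant judgements is $n^{3/2}$, up to polylogarithmic factors in both directions. Her credal set has at most $(\ln n)^{11n}$ extreme points (Theorem 7).
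2. If the densities of the weights are known and log-concave, then her complete order can be elicited with $(1+o(1))\,n^2\log_2 3$ comparisons. No strategy achieves a smaller leading constant (Theorem 9).
3. Suppose that she entertains a fixed number $k$ of independent probabilities of this kind, and asserts exactly the judgements on which they agree. Then only $n^{O(k)}$ judgements are irredundant. They determine the convex hull of her probabilities to within $3^{-n/k}$, and no better, up to polynomial factors (Theorem 10).

The model is set up in Section 2. Section 3 studies the judgements that are nearly saturated, on which all our arguments rest. The three results follow in Sections 4, 5 and 6. Section 7 relates them to work in other fields, and Section 8 lists their limitations. All proofs are in the appendix.

## 2. Comparative assessments and perturbed weights

### 2.1. Judgements and redundancy

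Let $\mathcal X:=\{1,\dots,n\}$ and $\mathcal T:=\{-1,0,1\}^n\setminus\{0\}$. For disjoint events $A$ and $B$, not both empty, we identify the judgement $A\succeq B$ with the gamble $v=\mathbb I_A-\mathbb I_B\in\mathcal T$. A *question* is a pair $\{v,-v\}$, so there are $(3^n-1)/2$ questions. An *assessment* is a set $\mathcal C\subseteq\mathcal T$, and its credal set is
$$\mathcal M_{\mathcal C}:=\Big\{q\in\mathbb R^n_{\ge0}:\ \sum_x q_x=1,\ (\forall v\in\mathcal C)\ v\cdot q\ge0\Big\}.$$

As in [11], a judgement is *redundant* if deleting it leaves $\mathcal M_{\mathcal C}$ unchanged. By Farkas' lemma, this means that it is a non-negative combination of the other judgements and the unit vectors $e_x$.

All credal sets below have dimension $n-1$. In that case, the irredundant judgements correspond one-to-one to the facets that do not lie in the boundary of the simplex. They form the unique smallest subassessment with the same credal set. In particular, a judgement that no element of $\mathcal M_{\mathcal C}$ saturates is redundant.

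**Running example.** Let $n=3$ and $p=(2/9,3/9,4/9)$. Six comparisons between disjoint non-empty events hold for $p$. The irredundant ones are $\{2\}\succeq\{1\}$, $\{3\}\succeq\{2\}$ and $\{1,2\}\succeq\{3\}$. The extreme points are $(1/3,1/3,1/3)$, $(1/4,1/4,1/2)$ and $(0,1/2,1/2)$.

In the worst case, removing redundant judgements achieves very little.

**Example 1.** Let $a:=\lfloor n/3\rfloor\ge1$, and let $\mathcal C$ consist of all judgements $A\succeq B$ with $|A|=a+1$ and $|B|=a$. Their number is of order $3^n/n$. For $v\in\mathcal C$, the positive vector $(2a+\frac12)\mathbb I_{\mathcal X}-v$ violates $v$ and satisfies all the other judgements. Hence none of them is redundant.

### 2.2. Perturbed weights

Fix $K\ge1$. We call a random vector $u=(u_1,\dots,u_n)$ *$K$-perturbed* if its coordinates are independent and positive, have densities bounded by $K$, and satisfy $\mathbb E\exp(u_x/K)\le2$. The expert's probability is $p:=u/\sum_xu_x$.

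Independent standard exponential weights are $2$-perturbed, and they make $p$ uniform on the simplex. Another example is $u_x=a_x+\varepsilon\xi_x$, with arbitrary $a_x\in[0,1]$, a fixed $\varepsilon>0$ and independent $\xi_x$ uniform on $[0,1]$. In both examples the densities are log-concave.

A *random questionnaire* contains each question with probability $\theta$, independently of the other questions and of $u$. Its expected size is $m:=\theta(3^n-1)/2$. Let $\chi_v=\chi_{-v}$ indicate whether $\{v,-v\}$ is asked. The answers form the assessment
$$\mathcal C:=\{v\in\mathcal T:\ \chi_v=1,\ v\cdot u>0\}.\tag{1}$$
Ties have probability zero, and $\theta=1$ gives the complete order.

Throughout, $L:=\ln n$ and $n$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$ and on the number $k$ introduced below. *With high probability* means with probability tending to one, uniformly over the admissible distributions and values of $\theta$. We write $|\cdot|$ for Euclidean norm, cardinality and volume, and $\|\cdot\|$ for operator norm.

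## 3. Nearly saturated judgements

It will be convenient to treat several weight vectors at once. Fix $k\ge1$, and let $u^1,\dots,u^k$ be independent and $K$-perturbed. The *slack* of $v$ is
$$\sigma(v):=(v\cdot u^1,\dots,v\cdot u^k).$$
Let $H$ be the orthogonal complement of $u^1,\dots,u^k$. We call the weights *regular* if

- no weight exceeds $L^3$;
- each $u^i$ has at least $3n/4$ coordinates that are at least $1/(8K)$;
- the Gram matrix $G:=(u^i\cdot u^j)_{i,j}$ has all its eigenvalues between $c_0n$ and $C_0n$.

**Lemma 1.**

(i) *For suitable constants $c_0,C_0>0$, the weights are regular with probability at least $1-e^{-cL^3}$.*

(ii) *A signed sum of $N$ distinct weights has density at most $C/\sqrt N$. If $N\ge3$, its characteristic function $\varphi$ satisfies $\int_{|\omega|>\tau}|\varphi|\le Ce^{-cN\tau^2}$ for $0\le\tau\le1$.*

(iii) *If $v_1,\dots,v_j\in\mathcal T$ are linearly independent, then $(\sigma(v_1),\dots,\sigma(v_j))$ has density at most $K^{jk}$.*

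### 3.1. Judgements with a prescribed slack

A *box* $I\subseteq\mathbb R^k$ is a product of intervals of length at most one. We want to show that the gambles with slack in $I$, seen from $H$, resemble a random sample of $\mathcal T$, even when $I$ is exponentially small. To this end, we separate from the indicator of $I$ its low-frequency part
$$\ell_I(a):=\frac1{(2\pi)^k}\int_\Omega\int_Ie^{\mathrm i\omega\cdot(a-b)}\,db\,d\omega,\qquad\Omega:=[-n^{-1/4},n^{-1/4}]^k.$$
This is a real function with $|\ell_I|\le|I|$.

The low-frequency part can be computed. Let $\gamma$ be the centred Gaussian measure with covariance $\frac23G$. Let $\beta_j(y)$ be the mean of $(v\cdot y)^j$ for $v$ uniform on $\{-1,0,1\}^n$.

**Lemma 2.** *For regular weights, any box $I$, any unit vector $y\in H$ and any $j\ge0$,*
$$3^{-n}\sum_{v\in\mathcal T}\ell_I(\sigma(v))(v\cdot y)^j=\gamma(I)\beta_j(y)+O\big(j!\,n^{-1/5}\,|I|\,n^{-k/2}\big).$$

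The remainder is
$$h_v:=\chi_v\mathbb I_I(\sigma(v))-\theta\,\ell_I(\sigma(v)).$$
These exponentially many variables are far from independent. Nevertheless, they satisfy the moment inequality that independent centred variables would.

**Lemma 3.** *Let $I$ be a box and $\mu:=\theta3^n|I|$. Let $F(v)$, $v\in\mathcal T$, be fixed symmetric matrices whose common order and whose norms are at most $n+1$. For every even $r$ with $2\le r\le L/6$,*
$$\mathbb E\operatorname{tr}\Big(\sum_vh_vF(v)\Big)^r\le(Cr)^{r/2}\,\mathbb E\operatorname{tr}\Big(\sum_vh_v^2F(v)^2\Big)^{r/2}+e^{-cn^{1/4}}(1+\mu)^r.$$

The case $r=2$ already describes the set $W_I:=\{v\in\mathcal T:\sigma(v)\in I\}$ when it is large.

**Proposition 4.** *Let $d\le\ln L$. Let $I$ be a box inside the ball of radius $\sqrt n\ln L$ about the origin, with $\mu:=3^n|I|\ge1$. Outside an event of probability $Cn^{d+k+1}(1/\mu+e^{-cn^{1/4}})$, the following holds whenever the weights are regular: $W_I$ is non-empty, and*
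$$\Big|\frac1{|W_I|}\sum_{v\in W_I}(v\cdot y)^j-\beta_j(y)\Big|\le n^{-1/6}\tag{2}$$
*for all $j\le d$ and all unit vectors $y\in H$.*

### 3.2. The tightest judgements

Now let $k=1$, write $u$ for $u^1$, and consider the assessment (1) with $m\ge n^5$. We measure slack in units of $\Delta:=\sqrt n/m$, and put
$$W(t):=\{v\in\mathcal C:\ v\cdot u\le t\Delta\}.$$
We also fix
$$s:=\lfloor n/L^3\rfloor,\qquad t_0:=nL^6,\qquad T:=\min\{e^{L^2},\,m/n^{3/2}\}.$$
A *level* is a number $2^it_0\le T$ with $i$ a non-negative integer.

**Proposition 5.** *With high probability, $u$ is regular, there are no ties, $\min_xu_x\ge n^{-2}$, and the following hold.*

G1. *For any $j\le s$ distinct elements $v_1,\dots,v_j$ of $W(T)$ and any $a\in\mathbb R^j$,*
$$\frac n3|a|^2\le\Big|\sum_ia_iv_i\Big|^2\le n|a|^2.$$

G2. $|W(s/L)|\le s/4$.

G3. *For every level $t$ and every unit vector $y\perp u$,*
$$ct\le|W(t)|\le Ct,\qquad\Big|\sum_{v\in W(t)}v\cdot y\Big|\le\frac{2t}{L^2},\qquad\sum_{v\in W(t)}(v\cdot y)^2\ge ct.$$

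We call an outcome with these properties *good*. By monotonicity, $|W(t)|$ is then of order $t$ for every $t\in[t_0,T/2]$. Goodness implies that we cannot move far from $u$ without violating many judgements.

**Lemma 6.** *Consider a good outcome and a level $t$. If $z\perp u$ and $|z|\ge t\Delta L^2$, then $v\cdot(u+z)<0$ for at least $t/L^4$ judgements $v\in W(t)$.*

## 4. The number of irredundant judgements and of extreme points

We can now describe the credal set. Distances between probability mass functions are in total variation.

**Theorem 7.** *Let $u$ be $K$-perturbed, and let $\mathcal C$ be the assessment (1) with $n^5\le m\le(3^n-1)/2$. With high probability,*

(i) *the number of irredundant judgements lies between $n^{3/2}/L^6$ and $n^{3/2}L^9$;*

(ii) $\exp(n/L^{27})\le|\operatorname{ext}(\mathcal M_{\mathcal C})|\le L^{11n}$;

(iii) *the diameter of $\mathcal M_{\mathcal C}$ lies between $n/(mL^7)$ and $nL^9/m$.*

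Thus, as the questionnaire grows from $n^5$ questions to all of them, the credal set shrinks at the rate $n/m$, while its shortest description keeps essentially the same size. Inserting (i) into the bound from McMullen's theorem used in [11, Eqn. (3)] would give $n^{n/4+o(n)}$ extreme points. Statement (ii) is stronger because most irredundant judgements have too much slack for many of them to be saturated together.

The proof also identifies the judgements that matter. Every judgement with slack at most $s^{3/2}\Delta/(10L)$ is irredundant, and every judgement with slack above $n^{3/2}L^8\Delta$ is redundant.

**Running example.** For $u=(2,3,4)$, the three irredundant judgements are precisely those with slack $1$.

## 5. Eliciting the complete order

A short description does not by itself lead to a short interview, because the analyst does not know in advance which judgements are irredundant. A *strategy* chooses each question on the basis of the earlier answers, possibly at random. We count only the questions, and place no limit on the analyst's computations.

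To get a full bit of information from an answer, the analyst needs a question whose two answers are about equally likely. Our next lemma provides one until her uncertainty is very small.

Let $\theta=1$, so that $T=e^{L^2}$. A *window* is an interval
$$(a2^{-i},(a+1)2^{-i}]\subseteq[0,\sqrt n\ln L],$$
where $i\ge0$ and $0\le a\le n^2$ are integers and $2^{-i}\ge T^{1/3}3^{-n}$. We call $u$ *generic* if it is good and the conclusion of Proposition 4, with $d=\lfloor\ln L\rfloor$, holds for every window. There are $O(n^3)$ windows, so $u$ is generic with high probability.

**Lemma 8.** *Fix $\varepsilon>0$ and let $n$ be large. Let $\nu$ be a probability measure on $\mathbb R^n_{\ge0}$ that has a log-concave density and gives mass at least $3/4$ to the generic vectors. Then at least one of the following holds:*

(i) *some $v\in\mathcal T$ satisfies $|\nu\{q:v\cdot q>0\}-\frac12|\le\varepsilon$;*

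(ii) *some generic $u^*$ satisfies $\nu\{q:\operatorname{dist}(q,\mathbb Ru^*)\le\sqrt T\Delta\}\ge3/4$.*

Once (ii) holds, Lemma 6 allows the analyst to finish with $n^{3/2}L^{O(1)}$ further questions.

**Theorem 9.** *Let $u$ be $K$-perturbed.*

(i) *A strategy that asks at most $n^2\log_23-CnL$ questions names the correct complete order with probability tending to zero.*

(ii) *Suppose that the weights have log-concave densities, and fix $\varepsilon>0$. There is a strategy, depending on the distribution of $u$, that almost surely ends with answers implying the complete order, and that with high probability asks at most $(1+\varepsilon)\,n^2\log_23$ questions.*

The proof of (i) applies to arbitrary yes/no questions about $u$. Under the assumptions of (ii), restricting the interview to comparisons of events therefore costs asymptotically nothing. In the worst case it costs an exponential factor, since every irredundant judgement has to be asked.

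## 6. Imprecise experts

So far, an assessment was incomplete only because some questions were not asked. It can also be incomplete because the expert's beliefs are imprecise. Suppose that she entertains $k$ probabilities, and asserts a judgement exactly when it holds for all of them. Her comparative credal set contains their convex hull, and we ask how much larger it is.

**Running example.** Add a second probability, proportional to $(3,2,6)$. The irredundant judgements become $\{3\}\succeq\{1\}$ and $\{3\}\succeq\{2\}$. They define a quadrilateral, whereas the convex hull of the two probabilities is a segment.

For perturbed weights on a large space, the loss is exponentially small.

**Theorem 10.** *Fix $k\ge1$. Let $p^1,\dots,p^k$ be the normalisations of independent $K$-perturbed vectors, and let $\mathcal C$ consist of all judgements that hold for each $p^i$. With high probability,*

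(i) *at most $n^{6k+7}$ judgements in $\mathcal C$ are irredundant;*

(ii) *the Hausdorff distance between $\mathcal M_{\mathcal C}$ and $\operatorname{conv}\{p^1,\dots,p^k\}$ lies between $n^{-3}3^{-n/k}$ and $n^{10}3^{-n/k}$.*

## 7. Connection with other fields

### 7.1. Number partitioning

Finding a judgement with small slack is a version of the number partitioning problem. For random weights, Karmarkar, Karp, Lueker and Odlyzko [17] determined the order of the smallest discrepancy. Borgs, Chayes and Pittel [5] and Borgs, Chayes, Mertens and Nair [4] proved Poisson limits for a fixed number of near-optimal partitions. Section 3 follows the same Fourier-analytic tradition. Our problem additionally requires the joint geometry of more than $n$ near-optimal solutions, uniformly over all directions.

### 7.2. Stochastic geometry and random matrices

Kabluchko [15] showed that the cell containing the origin in an isotropic Poisson hyperplane tessellation of $\mathbb R^n$ has an expected number of facets of order $n^{3/2}$. Theorem 7(i) finds the same exponent for the complete order, where the arrangement is deterministic and only the point is random.

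Lemma 3 is an approximate form of Pisier's inequality for $r$-orthogonal sums [22], and we apply it through Rudelson's argument [23]. Property G1 is the restricted isometry property of Candès and Tao [6], and the block decomposition in the proof of Theorem 7(i) comes from the literature on that property. Our treatment of linear dependencies follows Odlyzko [21].

### 7.3. Point location

Kane, Lovett and Moran [16] locate any point in the arrangement of comparison hyperplanes with $O(n^2\log n)$ queries. Their queries may compare two slacks, so they involve gambles with values in $\{-2,\dots,2\}$ and are in general not comparative judgements. The second stage of our strategy uses random sampling in the manner of Clarkson [9].

## 8. Conclusions

The exponential number of irredundant judgements in the worst case does not survive a random perturbation of the weights by a fixed amount. In our model, an order has a description of size $n^{3/2+o(1)}$, and for known log-concave densities it can be elicited at the information-theoretic rate.

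The results are asymptotic, and we have not optimised the powers of $\ln n$. Since $K$ is fixed, they do not cover very small perturbations of weights that span many orders of magnitude. Nor do they improve the worst-case bounds of [11]. It remains open whether the questions in Theorem 9 can be chosen efficiently, whether log-concavity can be dropped there, and whether the incomplete relation of Theorem 10 can be elicited with polynomially many questions.

## Appendix: Proofs

**Proof of Lemma 1.** (i) A weight exceeds $L^3$ with probability at most $2e^{-L^3/K}$, and is below $1/(8K)$ with probability at most $1/8$. Its variance is at least $1/(12K^2)$ and its second moment is at most $C$. Hence the eigenvalues of $\mathbb EG$ lie between $cn$ and $Cn$. Truncating the weights at $L^3$ changes $\mathbb EG$ by $o(1)$, and the claim follows from Hoeffding's inequality.

(ii) Let $D$ be the difference of two independent copies of a weight with characteristic function $\varphi_0$. Then $D$ has density at most $K$, and $\Pr(|D|\le C_1)\ge1/2$ for a constant $C_1$. For $\omega\neq0$ and $0<\eta<1$, the set
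$$\{a\in[-C_1,C_1]:\ \operatorname{dist}(\omega a,2\pi\mathbb Z)\le\eta\min\{|\omega|,1\}\}$$
has length at most $C\eta$. Taking $\eta$ to be a small constant, we obtain
$$1-|\varphi_0(\omega)|^2=\mathbb E(1-\cos\omega D)\ge c\min\{\omega^2,1\}.$$
Moreover, $\int|\varphi_0|^2\le2\pi K$ by Plancherel's theorem. Apply the first estimate to $N-2$ factors of $\varphi$, and the second, with the Cauchy–Schwarz inequality, to the other two. This gives the stated tail bound and also $\int|\varphi|\le C/\sqrt N$. The density bound follows by Fourier inversion, and it is trivial for $N\le2$.

(iii) Choose $j$ atoms on which $v_1,\dots,v_j$ form a non-singular matrix, and condition on the weights of all other atoms. The determinant of this integer matrix has absolute value at least one. ∎

**Proof of Lemma 2.** We may include $v=0$ in the sum, as its contribution is at most $3^{-n}|I|$.

The function $f(w):=\ln((1+2\cosh w)/3)$ is analytic for $|w|<2\pi/3$, and $f'(w)=2w/3+O(|w|^3)$ for $|w|\le3/2$. For $|a|\le1/2$ and $|b|\le1$, it follows that
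$$f(a+b)-f(b)=\tfrac13a^2+\tfrac23ab+O(|a|^4+|a||b|^3).$$

Let $\omega\in\Omega$ and $g:=\sum_i\omega_iu^i$. Then $\max_x|g_x|\le kn^{-1/4}L^3$ and $g\cdot y=0$. For complex $\zeta$ with $|\zeta|\le1$, put
$$\Psi(\omega,\zeta):=3^{-n}\sum_ve^{\mathrm i\omega\cdot\sigma(v)+\zeta v\cdot y}=\exp\sum_xf(\mathrm ig_x+\zeta y_x).$$
The expansion of $f$ gives
$$\Psi(\omega,\zeta)=\Psi(0,\zeta)\exp\big(-\tfrac13|g|^2+O(n^{-1/5}(1+|g|^2))\big).$$
Since $|\Psi(0,\zeta)|\le C$ and $|g|^2\ge c_0n|\omega|^2$, we deduce that
$$\int_\Omega\big|\Psi(\omega,\zeta)-\Psi(0,\zeta)e^{-|g|^2/3}\big|\,d\omega\le Cn^{-1/5}n^{-k/2}.$$
Now $e^{-|g|^2/3}$ is the characteristic function of $\gamma$, and its integral outside $\Omega$ is at most $e^{-c\sqrt n}$. Therefore
$$3^{-n}\sum_v\ell_I(\sigma(v))e^{\zeta v\cdot y}=\gamma(I)\Psi(0,\zeta)+O(n^{-1/5}|I|n^{-k/2}),$$
uniformly for $|\zeta|\le1$. Cauchy's estimate for the $j$-th derivative at $\zeta=0$ completes the proof. ∎

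**Proof of Lemma 3.** For a question $Q=\{v,-v\}$, let $d_Q:=h_vF(v)+h_{-v}F(-v)$. Expand $\operatorname{tr}(\sum_Qd_Q)^r=S_1+S_2$, where $S_1$ collects the terms in which some question occurs exactly once.

*The sum $S_1$.* Each of its terms has the form $\operatorname{tr}(F(v_1)\cdots F(v_r))\prod_ih_{v_i}$, where the trace is at most $e^{CL^2}$ in absolute value. For a tuple $(v_1,\dots,v_r)$ of rank $j$, select $j$ of its members as a basis. A $j$-dimensional space contains at most $3^j$ elements of $\mathcal T$, so each basis arises from at most $2^r3^{jr}\le e^{CL^2}$ tuples. We have
$$|h_v|\le\chi_v\mathbb I_I(\sigma(v))+\theta|I|\le2.$$
By Lemma 1(iii), the product of the $|h_v|$ over any $j$ linearly independent gambles has expectation at most $(C\theta|I|)^j$.

Call a basis *rich* if every pattern of values in $\{-1,0,1\}^j$ occurs at $n^{3/4}$ or more atoms. As $3^j\le n^{1/5}$, Chernoff's bound shows that at most $3^{nj}e^{-cn^{3/4}}$ bases are not rich. Together they contribute at most $e^{CL^2-cn^{3/4}}\mu^j$ to $|\mathbb ES_1|$.

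Suppose that a linear combination of a rich basis, with coefficients $a_i$, lies in $\mathcal T$. The unit patterns show that $a_i\in\{-1,0,1\}$, and the pattern $(a_i)_i$ shows that $\sum_i|a_i|\le1$. Hence every member of the tuple is a basis vector up to sign. In particular, a gamble $v$ whose question occurs only once belongs to the basis.

There are at least $n^{3/4}$ atoms at which $v$ equals $1$ and all other members of the tuple vanish. Condition on the weights of the remaining atoms, and on $\chi_w$ for $w\ne\pm v$. This fixes all factors except $h_v$. By Fourier inversion and the definition of $\ell_I$, the conditional expectation of $h_v$ is an integral over frequencies outside $\Omega$. By Lemma 1(ii), its absolute value is at most $\theta|I|e^{-cn^{1/4}}$. The product of the other factors has expected absolute value at most $2^r(C\theta|I|)^{j-1}$. So the rich bases contribute at most $e^{CL^2-cn^{1/4}}\mu^j$. Summing over $j$, we find that
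$$|\mathbb ES_1|\le e^{-cn^{1/4}}(1+\mu)^r.$$

*The sum $S_2$.* Let $\xi:=3e^{\mathrm i\phi}$, where $\phi$ has the positive density $\frac1{2\pi}(1+2\sum_{j\ge2}3^{-j}\cos j\phi)$ on $[0,2\pi]$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^j=1$ for all $j\ge2$. With independent copies $\xi_Q$, we thus have
$$S_2=\mathbb E_\xi\operatorname{tr}\Big(\sum_Q\xi_Qd_Q\Big)^r\le\mathbb E_\xi\Big\|\sum_Q\xi_Qd_Q\Big\|_r^r,$$
where $\|\cdot\|_r$ is the Schatten norm. The non-commutative Khintchine inequality [18, 23], combined with symmetrisation, states that
$$\mathbb E\Big\|\sum_Q\eta_Qd_Q\Big\|_r^r\le(Cr)^{r/2}\operatorname{tr}\Big(\sum_Qd_Q^2\Big)^{r/2}$$
for symmetric matrices $d_Q$ and independent centred real variables $\eta_Q$ bounded by $3$. We apply it to the real and imaginary parts of the $\xi_Q$. Finally, $d_Q^2\le2h_v^2F(v)^2+2h_{-v}^2F(-v)^2$ in the positive semidefinite order. ∎

**Proof of Proposition 4.** Take $\theta=1$, and note that $\mathbb E\sum_vh_v^2\le C\mu$. For every unit vector $y$, the Cauchy–Schwarz inequality gives
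$$\Big|\sum_vh_v(v\cdot y)^j\Big|^2\le\sum_{x_1,\dots,x_j}\Big(\sum_vh_vv_{x_1}\cdots v_{x_j}\Big)^2.$$
By Lemma 3 with $r=2$ and scalar $F$, the right-hand side has expectation at most $Cn^j(\mu+e^{-cn^{1/4}}\mu^2)$. By Markov's inequality, outside an event of the stated probability it is at most $(\mu n^{-k/2-1/4})^2$ for all $j\le d$. For regular weights and unit $y\in H$, Lemma 2 then yields
$$\sum_{v\in W_I}(v\cdot y)^j=3^n\gamma(I)\beta_j(y)+O(j!\,n^{-1/5}\mu n^{-k/2}).$$
The position of $I$ ensures that $3^n\gamma(I)\ge\mu n^{-k/2}e^{-C(\ln L)^2}$. The factors $e^{C(\ln L)^2}$, $j!$ and $\beta_j(y)$ are all at most $n^{o(1)}$. Dividing by the case $j=0$ gives (2). ∎

**Proof of Proposition 5.** Regularity follows from Lemma 1(i), and $\Pr(\min_xu_x<n^{-2})\le K/n$.

*G1.* Call a linearly independent $j$-tuple in $\mathcal T$, with $j\le s$, *bad* if it violates the inequality in G1, or if its span contains an element of $\mathcal T$ other than its members and their negatives. We claim that at most $3^{nj}e^{-cn}$ tuples are bad.

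Consider a uniformly random $n\times j$ matrix with entries in $\{-1,0,1\}$. As $j=o(n)$, its singular values lie in $[\sqrt{n/3},\sqrt n]$ with probability at least $1-e^{-cn}$ [25, Theorem 4.6.1]. This deals with the first kind of bad tuple.

For the second kind, choose $j$ atoms on which the tuple is non-singular, and choose the values of the additional gamble there. There are at most $(3n)^j$ choices. Given the entries of the tuple at these atoms, the coefficients of the linear combination are determined, and at least two of them, say $a_1$ and $a_2$, must be non-zero. The set $a_1\{-1,0,1\}+a_2\{-1,0,1\}$ has at least five elements. So, independently at each remaining atom, the combination lies in $\{-1,0,1\}$ with probability at most $7/9$. Since $(3n)^j(7/9)^{n-j}\le e^{-cn}$, the claim follows.

By Lemma 1(iii), the expected number of bad tuples in $W(T)$ is at most
$$\sum_{j\le s}(K\theta3^nT\Delta)^je^{-cn}\le e^{CL^2s-cn}=o(1).$$
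The set $W(T)$ never contains both $v$ and $-v$. If it contains no bad tuple, then any $s$ or fewer of its elements are therefore linearly independent, and G1 holds.

*G2.* Lemma 1(ii) gives $\mathbb E|W(t)|\le C\theta3^nt\Delta/\sqrt n\le Ct$. Apply Markov's inequality with $t=s/L$.

*G3.* Fix a level $t$ and let $I:=(0,t\Delta]$. Then $|I|\le1/n$ and $\mu=(2+o(1))t\sqrt n$. Put
$$F(v):=(v,1)(v,1)^\top,\qquad M:=\sum_{v\in W(t)}F(v),\qquad D:=\sum_{v\in\mathcal T}h_vF(v).$$
For regular $u$, Lemma 2 with $j=0,1,2$ shows that, as a quadratic form on $H\oplus\mathbb R$,
$$M-D=\theta3^n\gamma(I)\begin{pmatrix}\frac23\mathrm{Id}&0\\0&1\end{pmatrix}+O(n^{-1/5}t),\tag{3}$$
where $ct\le\theta3^n\gamma(I)\le Ct$. It therefore suffices to show that $\|D\|\le t/L^2$.

For regular $u$ and $v\in W(t)$ we have $|v\cdot u|/|u|\le1$. So the value of the positive semidefinite form $M$ at $(u/|u|,0)$ is at most its value at $(0,1)$, and (3) gives $\|M\|\le C(\|D\|+t)$. For arbitrary $u$ we have $\|M\|\le\|D\|+\mu$, because $\|\sum_vF(v)\|\le3^n$. Furthermore,
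$$\Big\|\sum_vh_v^2F(v)^2\Big\|\le2(n+1)(\|M\|+\theta|I|\mu)\le Cn(\|M\|+t).$$

Let $r$ be the largest even integer not exceeding $L/6$, and let $X:=(\mathbb E\|D\|^r)^{1/r}$. Irregular weights have probability at most $e^{-cL^3}$, so the two bounds on $\|M\|$ give $(\mathbb E\|M\|^{r/2})^{2/r}\le C(X+t)$. Since $(n+1)^{1/r}\le C$ and $(1+\mu)^r\le e^{CL^3}$, Lemma 3 yields
$$X\le C\sqrt{Ln(X+t)}+1.$$
As $t\ge nL^6$, this implies that $X\le Ct/L^{5/2}$. Hence
$$\Pr(\|D\|>t/L^2)\le(C/\sqrt L)^r\le1/n.$$
There are $O(L^2)$ levels, so a union bound finishes the proof. ∎

**Proof of Lemma 6.** Let $\kappa:=\sqrt{n/s}\le2L^{3/2}$. By the upper bound in G1, any $s$ elements of $W(T)$ satisfy $\sum(v\cdot z)^2\le n|z|^2$. Consequently, for every $z\in\mathbb R^n$,
$$|v\cdot z|\le\kappa|z|\quad\text{for all but at most }s\text{ elements }v\text{ of }W(T).\tag{4}$$

Now let $z$ be as in the statement, and put $a_v:=v\cdot z/|z|$ for $v\in W(t)$. The $s$ largest of the $|a_v|$ have sum of squares at most $n$, and the others are at most $\kappa$. By G3, $\sum_v|a_v|\ge(ct-n)/\kappa$ and $|\sum_va_v|\le2t/L^2$. Hence the negative parts of the $a_v$ have sum at least $ct/\kappa$.

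The $s$ largest terms contribute at most $\sqrt{sn}\le n$ to this sum. The terms with $a_v\ge-L^{-2}$ contribute at most $Ct/L^2$. Both contributions are $o(t/\kappa)$, and every other term contributes at most $\kappa$. So at least $ct/\kappa^2\ge t/L^4$ judgements have $a_v<-L^{-2}$. For each of them, $v\cdot z<-t\Delta\le-v\cdot u$. ∎

**Proof of Theorem 7.** Fix a good outcome. Every $q\in\mathcal M_{\mathcal C}$ is a positive multiple of a unique vector $u+z$ with $z\perp u$. This projective map identifies $\mathcal M_{\mathcal C}$, together with its faces, with a polytope $Z\subseteq H$. By Lemma 6 with $t=t_0$,
$$|z|<R:=nL^8\Delta\qquad\text{for all }z\in Z.\tag{5}$$
As $m\ge n^5$, we have $R<n^2\Delta\le n^{-2}\le\min_xu_x$. So no non-negativity constraint is saturated on $Z$.

*Upper bound in (i).* A judgement saturated at some $z\in Z$ has slack $|v\cdot z|\le\sqrt nR$, so it belongs to $W(n^{3/2}L^8)$. This set has at most $n^{3/2}L^9$ elements.

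*Lower bound in (i).* Let $t_1:=s/L$ and $t_2:=t_1\sqrt s/10$. Since $|W(t_2)|\ge ct_2\ge n^{3/2}/L^6$, it suffices to show that no $v\in W(t_2)$ is redundant. Suppose on the contrary that
$$v=\sum_{w\in\mathcal C\setminus\{v\}}a_ww+\sum_xb_xe_x\qquad\text{with }a_w,b_x\ge0.$$
Taking the scalar product with $u$ gives two bounds on the coefficients. First, the $b_x$ and the $a_w$ with $w\notin W(n^2)$ have sum at most $t_2/n^2$, so the corresponding terms have total norm at most $1$. Second, the $a_w$ with $w\in W(n^2)\setminus W(t_1)$ have sum at most $t_2/t_1=\sqrt s/10$.

Arrange the latter coefficients in decreasing order, and split them into blocks of size $b:=\lceil s/4\rceil$. The Euclidean norm of each block after the first is at most $b^{-1/2}$ times the sum of the preceding block. By the upper bound in G1, the terms in these later blocks have a sum of norm at most
$$\sqrt n\cdot\frac{\sqrt s}{10\sqrt b}\le\frac{\sqrt n}5.$$

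Now move the first block and the terms from $W(t_1)$ to the left-hand side. By G2, that side is a combination of at most $s$ distinct elements of $W(T)$, in which $v$ has coefficient one. By G1 its norm is at least $\sqrt{n/3}$. Hence $\sqrt{n/3}\le\sqrt n/5+1$, a contradiction.

*Upper bound in (ii).* An extreme point $z$ of $Z$ is determined by $n-1$ judgements that it saturates. All of them lie in $W(n^2)$. By (4) and (5), all but at most $s$ of them have slack at most $\kappa R\le nL^{10}\Delta$. The number of extreme points is therefore at most
$$(CL^{10})^n(Cn^2)^s\le L^{11n}.$$

*Lower bound in (ii).* Let $E$ be the orthogonal complement of $u$, $\mathbb I_{\mathcal X}$ and $W(t_1)$. Its dimension is at least $n/2$. Let $z$ be uniform on the sphere of radius $\rho:=t_1\Delta/L$ in $E$. For any fixed non-zero $w$, the standard bound for spherical caps gives
$$\Pr(|w\cdot z|\ge\eta|w|\rho)\le2e^{-n\eta^2/4}.\tag{6}$$
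Apply this with $\eta=L/\sqrt n$ to the elements of $W(n^2)$ and to the unit vectors. With probability at least $1/2$,
$$|w\cdot z|\le t_1\Delta\ \text{ for all }w\in W(n^2),\qquad\max_x|z_x|\le L\rho/\sqrt n.\tag{7}$$

Any such $z$ lies in $Z$. Indeed, it is orthogonal to $W(t_1)$, the rest of $W(n^2)$ is covered by (7), and all other constraints have slack above $\sqrt n\rho$. So some extreme point $z'$ of $Z$ satisfies $z'\cdot z\ge\rho^2$. By (5) and (6), a fixed extreme point does so with probability at most $2\exp(-n\rho^2/(4R^2))$. Since $\rho/R\ge1/(2L^{13})$, there are at least $\exp(n/L^{27})$ extreme points.

*Statement (iii).* Regularity gives $cn\le\sum_xu_x\le Cn$. By (5), every element of $\mathcal M_{\mathcal C}$ is within $CR/\sqrt n=CnL^8/m$ of $p$. Conversely, a vector $z$ as in (7) has $\sum_xz_x=0$ and
$$\sum_x|z_x|\ge\frac{\rho^2}{\max_x|z_x|}\ge\frac{\rho\sqrt n}L.$$
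The corresponding element of $\mathcal M_{\mathcal C}$ is at distance at least $cn/(mL^6)$ from $p$. ∎

**Proof of Lemma 8.** We use the following standard facts about log-concave probability measures [3]. They are preserved by linear maps and by weak limits, and each has a density on the affine hull of its support. If a seminorm is at most $1$ with probability at least $3/4$, then it exceeds $a\ge1$ with probability at most $3^{-a/2}$; this is Borell's lemma. We also use that random probability measures $\Lambda^{(n)}$ converge in distribution to $\Lambda$ if and only if $\mathbb E(\Lambda^{(n)})^{\otimes j}$ converges weakly to $\mathbb E\Lambda^{\otimes j}$ for every $j$ [1, Section 7].

Suppose that both (i) and (ii) fail for a sequence of measures $\nu$ with $n\to\infty$. For generic $u$, let $P_u$ be the orthogonal projection onto $u^\perp$, and let $\rho(u)$ be the $3/4$-quantile of $|P_uq|$ under $\nu$. Let $\rho$ be the infimum of these quantiles, so that $\sqrt T\Delta\le\rho\le C\sqrt n$. Fix a generic $u$ with $\rho(u)\le2\rho$, and write $P:=P_u$ and $\alpha(q):=q\cdot u/|u|^2\ge0$. By regularity, $c\le\alpha(q)\le C$ for generic $q$. Moreover,
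$$\frac{v\cdot q}\rho=\frac{v\cdot Pq}\rho+\frac{v\cdot u}\rho\,\alpha(q).\tag{8}$$

Let $\Lambda_v$ be the law of $(v\cdot Pq/\rho,\alpha(q))$ under $\nu$. It is a log-concave measure on $\mathbb R\times[0,\infty)$. By Borell's lemma, $|Pq|/\rho$ and $\alpha(q)$ have uniformly bounded second moments. Hence the random measures $\Lambda_v$, with $v$ uniform on $\{-1,0,1\}^n$, have tight laws. Passing to a subsequence, we may assume that they converge in distribution to a random log-concave measure $\Lambda$.

*With positive probability, $\Lambda$ is not carried by a line through the origin.* Let $q$ and $q'$ be independent with law $\nu$. With probability at least $3/16$, $q$ is generic and $|P_qq'|\ge\rho$. In that case, the vector
$$y:=\alpha(q)Pq'-\alpha(q')Pq=\alpha(q)q'-\alpha(q')q$$
satisfies $|y|\ge|P_qy|\ge c\rho$. By the Paley–Zygmund inequality, $|v\cdot y|\ge c\rho$ with probability at least $c$. Up to sign, $v\cdot y/\rho$ is the determinant of two independent points drawn from $\Lambda_v$. The event that this determinant has absolute value at least $c$ is closed, so it keeps positive probability in the limit. This proves the claim.

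Choose a log-concave measure $\Lambda_0$, in the support of the law of $\Lambda$, that is not carried by a line through the origin. It then gives mass zero to every such line. So the function
$$a\mapsto\Lambda_0\{(x_1,x_2):x_1+ax_2>0\}$$
is continuous, with limits $0$ and $1$, and equals $1/2$ for some $a$. By the symmetry $v\mapsto-v$, we may assume that $a\ge0$. For large $n$, there is a window $I$ with length between $\rho/(2n)$ and $\rho/n$ whose closure contains $a\rho$.

*The limit is unchanged if $v$ is drawn uniformly from $W_I$.* For unit vectors $y$ we have $\beta_{2j}(y)\le(2j)!/(2^jj!)$. Taylor's formula and (2) therefore show that the means of $e^{\mathrm iv\cdot y}$ over $W_I$ and over $\{-1,0,1\}^n$ differ by $o(1)$, uniformly over $y\perp u$ of bounded norm. Apply this to linear combinations of $Pq_1/\rho,\dots,Pq_j/\rho$, where $q_1,\dots,q_j$ are independent with law $\nu$. The norms of these vectors are tight. Hence the characteristic function of $\mathbb E\Lambda_v^{\otimes j}$ has the same limit for both distributions of $v$, for every $j$. This proves the claim.

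Since $\Lambda_0$ lies in the support of the limiting law, we can now choose $v_n\in W_I$ with $\Lambda_{v_n}\to\Lambda_0$. We also have $v_n\cdot u/\rho\to a$. By (8), $\nu\{q:v_n\cdot q>0\}\to1/2$. This contradicts the failure of (i). ∎

**Proof of Theorem 9.** Let $\pi$ be the law of $u$. Complete orders correspond to the cells of an arrangement of $(3^n-1)/2$ hyperplanes through the origin, so there are at most $3^{n^2}$ of them.

(i) Consider a cell that contains a good vector. By (5) and regularity, all its good vectors lie in a cylinder of length $C\sqrt n$ and radius $CR\le n^23^{-n}$. The density of $\pi$ is at most $K^n$, so they have total probability at most $3^{-n^2}e^{CnL}$. A deterministic strategy with at most $N$ questions has at most $2^N$ possible outputs. It is therefore correct with probability at most $2^N3^{-n^2}e^{CnL}+o(1)$. Averaging extends this bound to randomised strategies.

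(ii) Fix a small $\varepsilon'>0$. The strategy has three stages.

*Stage 1.* As long as some question has an answer whose posterior probability is within $\varepsilon'$ of $1/2$, ask such a question. Each answer multiplies the prior mass of the remaining vectors by at most $1/2+\varepsilon'$. With probability at least $1-1/n$, the cell of $u$ has prior mass at least $3^{-n^2}/n$. In that case, this stage uses at most
$$\frac{n^2\log_23+\log_2n}{\log_2(2/(1+2\varepsilon'))}\le(1+\varepsilon/2)\,n^2\log_23$$
questions, provided that $\varepsilon'$ is small enough.

The final posterior $\nu$ is $\pi$ conditioned on a convex cone, so it has a log-concave density. The expected posterior mass of the non-generic vectors equals their prior mass, which is $o(1)$. With high probability, Lemma 8 thus applies and provides a vector $u^*$ as in its statement (ii). By Borell's lemma, with high probability $u$ is good and belongs to the cone
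$$\mathcal N:=\{q\ge0:\ \operatorname{dist}(q,\mathbb Ru^*)\le n\sqrt T\Delta\,|q|\}.$$
We assume this when counting the remaining questions.

*Stage 2.* A *survivor* is a non-zero element of $\mathcal N$ that is compatible with all answers so far. A question $\{v,-v\}$ is *open* if $v\cdot q$ is positive for one survivor and negative for another. Let $Y$ be the set of open questions, and let $b:=\lceil n^{3/2}L^{12}\rceil$. While $|Y|>b$, ask $b$ questions drawn independently and uniformly from $Y$, and then update $Y$. Finally, ask all questions that are still open.

For the analysis, scale every survivor to the form $u+z$ with $z\perp u$. A true judgement violated by $u+z$ has slack below $\sqrt n|z|$. Initially, all survivors satisfy $|z|\le Cn^{3/2}\sqrt T\Delta$, so G3 gives $|Y|\le Cn^2\sqrt T$.

Consider one round. Half-spaces through the origin have VC dimension at most $n$. By the ε-net theorem [14], with probability at least $1-1/n$, every vector that survives the round violates at most
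$$\frac{CnL}b\,|Y|\le\frac{C|Y|}{\sqrt nL^{11}}$$
true judgements. As $b<|Y|\le Cn^2\sqrt T$, there is a level $t$ between $|Y|/(\sqrt nL^6)$ and twice that number. The number of violations is smaller than $t/L^4$, so Lemma 6 gives $|z|<t\Delta L^2$ for all survivors. The true answer to each question that remains open thus lies in $W(\sqrt n\,tL^2)$. By G3, there are at most $C|Y|/L^4\le|Y|/2$ such questions.

With high probability there are therefore $O(L^2)$ rounds, and this stage uses $O(n^{3/2}L^{14})$ questions.

*Stage 3.* No question is open any more, so the survivors determine a single complete order, which is that of $u$. Ask its irredundant judgements. By the proof of Theorem 7(i), there are at most $n^{3/2}L^9$ of them. Once confirmed, they imply the complete order, without any reference to $\mathcal N$.

If $u^*$ does not exist, if no order is obtained, or if a judgement in Stage 3 is not confirmed, then ask all remaining questions. This happens with probability $o(1)$. ∎

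**Proof of Theorem 10.** Apply Proposition 4 with $d=4$ to all boxes $I=\prod_i(\delta_i,2\delta_i]$ for which the $\delta_i\le1$ are powers of two and $3^n\prod_i\delta_i\ge n^{2k+6}$. There are $O(n^k)$ such boxes. With high probability, the weights are regular and (2) holds for all of them. Each set $W_I$ is contained in $\mathcal C$.

For a unit vector $y\in H$, the values $v\cdot y$ over $W_I$ have mean $o(1)$, second moment at least $1/2$ and bounded fourth moment. By Hölder's inequality, their mean absolute value is at least $c$. Hence some $v\in W_I$ satisfies $v\cdot y\le-c$.

Write $q\in\mathcal M_{\mathcal C}$ as $q=\sum_i\lambda_iu^i+z$ with $z\in H$, and let $\lambda_i^+$ and $\lambda_i^-$ be the positive and negative parts of $\lambda_i$. Choosing $v\in W_I$ with $v\cdot z\le-c|z|$, we obtain
$$0\le v\cdot q\le\sum_i(2\lambda_i^+-\lambda_i^-)\delta_i-c|z|.$$
By rounding down to powers of two, it follows that
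$$|z|+\sum_i\lambda_i^-\delta_i\le C\sum_i\lambda_i^+\delta_i\tag{9}$$
for all $\delta_1,\dots,\delta_k\in(0,1]$ with $\prod_i\delta_i\ge\eta:=n^{2k+7}3^{-n}$.

(i) Let $v\in\mathcal C$. Its slacks $\sigma_1,\dots,\sigma_k$ lie in $(0,Cn]$. Suppose that $\prod_i\sigma_i\ge n^{3k}\eta$. Apply (9) with $\delta_i=\sigma_i/n^2$ if $\lambda_i<0$, and $\delta_i=\sigma_i/n^3$ otherwise. With $S:=\sum_i\lambda_i^+\sigma_i$, this gives
$$|z|\le CS/n^3,\qquad\sum_i\lambda_i^-\sigma_i\le CS/n.$$
As $q\ne0$, we have $S>0$, and so $v\cdot q\ge(1-C/n)S>0$. Thus $v$ is never saturated, and it is redundant.

The set of $\sigma\in(0,Cn]^k$ with $\prod_i\sigma_i<n^{3k}\eta$ has volume at most $Cn^{k-1}n^{3k}\eta$. By Lemma 1(iii), the expected number of gambles with slack in this set is at most $Cn^{6k+6}$. Markov's inequality proves (i).

(ii) For the upper bound, apply (9) with $\delta_i=1$ if $\lambda_i<0$, and $\delta_i=\eta^{1/k}$ otherwise. This gives
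$$|z|+\sum_i\lambda_i^-\le C\eta^{1/k}\sum_i\lambda_i^+.$$
Each $u^i$ has coordinate sum between $cn$ and $Cn$. Hence $q$ is within $C\eta^{1/k}\le n^{10}3^{-n/k}$ of the normalisation of $\sum_i\lambda_i^+u^i$, which lies in $\operatorname{conv}\{p^1,\dots,p^k\}$.

For the lower bound, let $\delta:=3^{-n/k}/n$. The expected number of $v\in\mathcal T$ with $\sigma(v)\in[0,\delta]^k$ is at most $3^n(K\delta)^k=o(1)$. With high probability, every $v\in\mathcal C$, including each unit vector, therefore satisfies $v\cdot\sum_iu^i>\delta$. Choose $z\in H$ with $|z|=\delta/\sqrt n$. The normalisation of $\sum_iu^i+z$ then belongs to $\mathcal M_{\mathcal C}$. Its distance from every probability mass function in the span of the $u^i$ is at least $c\delta/n^{3/2}\ge n^{-3}3^{-n/k}$. ∎
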